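# Limits of Calibrated Correction When Delayed Evidence Leaks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Problem Setup

Evidence that is delayed for a principal need not be delayed for the agent. A data provider, for instance, can inspect some of the records it will deliver before making a claim about their quality. Hu et al. [2026a] showed that a mechanism designed for known quality can be run on reported quality and corrected afterwards. With $k$ observations from a parametric model, their incentive error is $\mathcal O(\sqrt{\log k/k})$. Their agents see none of the evidence before reporting, but their concentration-based verifier keeps its guarantee even if agents see all of it (Proposition 1). We ask how far this guarantee can be improved.

We study i.i.d. evidence in which each observation leaks to the agent independently with probability $\rho$. Our main result is a reduction for single-item allocation that allows unlimited fines and rewards. Every nearly efficient, nearly truthful mechanism yields an estimator in a local experiment that is only about as informative as $k/\rho$ observations. We derive three consequences.

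- **An exact constant.** With Bernoulli evidence, a linear cost and $\rho k\to\infty$, the least incentive error of an efficient mechanism is $(1+o(1))\sqrt{\rho/(8\pi k)}$. Without leakage it is zero.
- **Optimal rates in high dimension.** If quality is a distribution on $d$ letters and $\rho k\ge d\log^2(3/\rho)$, the optimal error for the worst Lipschitz cost has order $\sqrt{\rho d/k}$. A calibrated correction attains it.
- **A limit on the leak-free bound.** In a fixed Bernoulli example, a bounded correction that keeps the guarantee of Proposition 1 can improve the bound of Hu et al. by a factor of at most $\mathcal O(\log^2k)$, even against agents who see nothing.

The closest work is Hu et al. [2026a,b] and Bergemann et al. [2024], which gives upper bounds for agents who cannot preview the evidence. Unbounded transfers can make correlated signals very powerful [Crémer and McLean, 1988, Riordan and Sappington, 1988]. This power is limited when different types share beliefs [Neeman, 2004], acquire information [Bikhchandani, 2010], or can deviate undetectably [Rahman, 2012]. We quantify these obstructions using the auxiliary variables of Firefly Monte Carlo [Maclaurin and Adams, 2014], which were introduced for exact posterior sampling. Acharya et al. [2021] study identity testing when a fraction $\rho$ of the sample is *rewritten*. Their rate also contains $\sqrt{\rho d/k}$, but an additive $\rho$ dominates that term in our regime. Our agent alters no observation.

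**Benchmark and correction.** We use the model of Hu et al. [2026a], fixing one agent and suppressing the others' reports. The type $\theta=(v,e)$ consists of a private type $v$ and an environmental type $e$ in a subset $\mathcal E$ of a normed space. A report $\hat\theta=(\hat v,\hat e)$ gives utility $U^*(\hat\theta;\theta)$ without correction and $U^-(\hat\theta;\theta)$ under the strongest correction. Write $\Delta=U^*-U^-$ and $V(\theta)=U^*(\theta;\theta)\ge0$.

**Assumption 1** (Correctable benchmark)**.** There are constants $L>0$ and $0<\kappa\le\overline\Delta$ such that, for all types and reports,

$$U^-\le V(\theta)-\kappa,\qquad 0\le\Delta\le\overline\Delta,\qquad U^*\le V(\theta)+L\|\hat e-e\|.\tag{1}$$

For a benchmark that is truthful in $v$, this follows from Assumptions 1 and 3 of Hu et al., with $L=\max\{L_B,\overline\Delta/r_0\}$ in their notation. Given evidence $X$, a verifier $\phi(\hat\theta,X)\in[0,1]$ and a level $\alpha$, their calibrated correction gives utility

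$$\hat U=U^-+w\Delta,\qquad w=\phi/(1-\alpha).\tag{2}$$

Reports that generate no evidence have $U^*\le0$ and are left uncorrected. They never beat $V(\theta)$, so our upper bounds can ignore them.

**Leaked evidence.** The observations $X_1,\dots,X_k$ are i.i.d. with law $P_e$. Independently of $X$, a set $S$ includes each index independently with probability $\rho$. The agent sees $Y=(S,X_S)$ before reporting. The principal sees $X$ after allocating and never sees $S$. The incentive error is

$$\epsilon(\rho):=\sup_\theta\ \sup_{\hat\theta(\cdot)}\ \mathbb E\big[\hat U(\hat\theta(Y);\theta,X)-\hat U(\theta;\theta,X)\big],\tag{3}$$

where $\hat\theta(\cdot)$ ranges over randomized strategies for which the expectation exists. This quantity is nondecreasing in $\rho$, and $\epsilon(0)$ is the error bounded by Hu et al. Throughout, $\tau:=\sqrt{\rho/k}$.

**The single-item problem.** Our lower bounds need only one agent. It has value $v\in[0,1]$ for being served, and service costs the principal $f(e)$, where $f:\mathcal E\to[1/4,3/4]$ is 1-Lipschitz. The VCG benchmark serves at price $f(\hat e)$ when $\hat v\ge f(\hat e)$. If the strongest correction raises that price to 2, Assumption 1 holds for served reports with $\kappa=L=1$ and $\overline\Delta=2$.

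A *mechanism* for this problem is any service probability $q(\hat\theta)$ together with any payment $t(\hat\theta,X)$ that is integrable under every type. Thus $\hat U=vq-t$. It may depend on $f$, $k$ and $\rho$, and it may use the evidence even when the agent is not served. Its welfare loss is

$$\omega:=\sup_\theta\big\{(v-f(e))_+-q(\theta)(v-f(e))\big\}.\tag{4}$$

We call the mechanism *efficient* if $\omega=0$. Calibrated corrections of the VCG benchmark are efficient.

## 2 Main Results

### 2.1 Calibrated correction under leakage

We first record that the concentration-based verifier of Hu et al. tolerates a complete leak.

**Proposition 1.** *Under Assumption 1, suppose an estimator $\tilde e(X)$ satisfies $\mathbb P_e[\|\tilde e-e\|>s]\le\alpha\le1/2$ for all $e$. Then the verifier $\phi=I\{\|\tilde e-\hat e\|\le s\}$ gives $\epsilon(1)\le2Ls+4\alpha\overline\Delta$.*

To benefit from a smaller leak, we use a truncated quadratic score.

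**Assumption 2** (Bounded features)**.** There are a map $\Phi$ into a Euclidean space with $\|\Phi\|_2\le R$ and a constant $b\ge0$ such that $\mu(e):=\mathbb E_e\Phi(X_1)$ satisfies $\|e-e'\|\le\|\mu(e)-\mu(e')\|_2+b$ for all $e,e'$.

For $k\ge2$ and $\lambda>0$, define

$$\begin{gathered}D(\hat e)=\frac1{k(k-1)}\sum_{l\ne l'}\big\langle\Phi(X_l)-\mu(\hat e),\,\Phi(X_{l'})-\mu(\hat e)\big\rangle,\\ \phi=(1-\alpha)\big(1-\lambda D(\hat e)\big)_+,\qquad \frac1{1-\alpha}=1+\frac{\lambda R^2}{k-1}.\end{gathered}\tag{5}$$

**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda\le k/(64R^2)$. Then $\phi\in[0,1]$, truthful reporting gives expected utility at least $V(\theta)$, and for every $\rho\in[0,1]$,*

$$\epsilon(\rho)\le Lb+\frac{2L^2}{\kappa\lambda}+3\overline\Delta\lambda R^2\frac\rho k+5\overline\Delta\exp\Big(-\frac{k}{128\lambda R^2}\Big).\tag{6}$$

*If $\rho>0$ and $\rho k\ge R^2\log^2(3/\rho)$, the choice $\lambda=1/(256R\tau)$ gives*

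$$\epsilon(\rho)\le Lb+\big(512L^2/\kappa+6\overline\Delta\big)R\sqrt{\rho/k}.\tag{7}$$

A steeper score deters small lies more strongly, but it also pays more for knowledge of the noise. These are the second and third terms of (6).

### 2.2 A reduction from estimation

Fix a reference law $P_\circ$ and a number $0<\eta<\rho$. Call $e$ *local* if $u_e:=dP_e/dP_\circ-1$ exists and takes values in $[-\eta,\rho-\eta]$. Add a blank symbol $*$ to the sample space, and let $\delta_*$ be the point mass on it. For local $e$, define

$$Q_e:=(1-\eta)\delta_*+(\eta+u_e)P_\circ,\qquad Q_\circ:=(1-\eta)\delta_*+\eta P_\circ.\tag{8}$$

The ratio $dQ_e/dQ_\circ$ equals 1 at the blank and $1+u_e/\eta$ elsewhere. Hence $\chi^2(Q_e\|Q_\circ)=\chi^2(P_e\|P_\circ)/\eta$. For a finite set $\mathcal A$ of local types, let

$$\mathcal R(\mathcal A):=\inf_{\hat f}\ \max_{e\in\mathcal A}\ \mathbb E_{W\sim Q_e^{\otimes k}}\big|\hat f(W)-f(e)\big|.$$

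**Theorem 3.** *For every evidence model, every mechanism for the single-item problem, and every finite set $\mathcal A$ of local types,*

$$8\epsilon(\rho)+4\omega\ge\mathcal R(\mathcal A).$$

*If the mechanism is efficient, then $2\epsilon(\rho)\ge\mathcal R(\mathcal A)$.*

Theorem 3 requires no payment bound, participation constraint or calibration. Its second inequality is asymptotically exact in the following examples.

**Theorem 4.** *Let $\mathcal E=[1/4,3/4]$, $f(e)=e$ and $\rho=\rho_k$. Consider either of two settings.*

*(a) $P_e=\mathrm{Bernoulli}(e)$, $\sigma=1/2$, $\rho k\to\infty$, and payments are unrestricted.*

*(b) $P_e=N(e,1)$, $\sigma=1$, $\rho k/\log k\to\infty$, and $|t|\le K$ for a fixed $K\ge1$.*

*Then, as $k\to\infty$, the infimum of $\epsilon(\rho)$ over efficient mechanisms is*

$$(1+o(1))\,\sigma\sqrt{\frac{\rho}{2\pi k}}.\tag{9}$$

*This value is attained by charging a served agent the sample mean, clipped to $[0,1]$.*

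Without leakage, charging an unbiased estimate of a linear cost is exactly truthful, as in Bergemann et al. [2024]. Theorem 4 shows that any fixed leak raises the optimal error to order $k^{-1/2}$.

### 2.3 Optimal rates for rich environmental types

Let $\epsilon^*(\rho):=\sup_f\inf\{\epsilon(\rho)+\omega\}$. The supremum is over 1-Lipschitz $f:\mathcal E\to[1/4,3/4]$, and the infimum is over all mechanisms for that $f$. In the next result, the environmental type is the evidence distribution itself.

**Theorem 5.** *(a) Let $\mathcal E$ be the distributions on $d\ge2$ letters, with the $\ell_1$ norm. There is a universal $c>0$ such that $\epsilon^*(\rho)\ge c\min\{\rho,\sqrt{\rho d/k}\}$ for all $k$ and $\rho>0$. If $\rho k\ge d\log^2(3/\rho)$, then, with universal constants,*

$$\epsilon^*(\rho)\asymp\sqrt{\rho d/k}.$$

*(b) Fix $0<\beta\le1$ and $0\le g<\beta/(\beta+1)$. Let $\mathcal E$ be the densities on $[0,1]$ satisfying $|e(x)-e(y)|\le|x-y|^\beta$, with the $L^1$ norm. For all large $k$ and all $\rho\ge k^{-g}$,*

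$$\epsilon^*(\rho)\asymp(\rho/k)^{\beta/(2\beta+1)}.$$

*Verifier (5) attains both upper bounds for every benchmark satisfying Assumption 1, with constants depending on $L,\kappa,\overline\Delta$.*

These are the classical minimax rates for *estimating* $e$ from $k/\rho$ observations. A claimed distribution on $d$ letters can be *tested* with $\mathcal O(\sqrt d)$ observations [Valiant and Valiant, 2017]. Under any fixed leak this advantage disappears, since part (a) shows that vanishing worst-case error requires $k/d\to\infty$.

### 2.4 The cost of improving the leak-free guarantee

If nothing leaks, (6) gives $\epsilon(0)=\mathcal O(\log k/k)$ for Bernoulli evidence. We now show that a gain of this kind can force a loss of robustness.

**Theorem 6.** *Let $\mathcal E=[1/4,3/4]$, $P_e=\mathrm{Bernoulli}(e)$ and $f(e)=1/4+|e-1/2|$. Let $K\ge2$ and $\rho k\ge\log(3Kk)$. Consider efficient mechanisms that satisfy $|t|\le K$, charge nothing to an unserved agent, and give truthful types nonnegative expected utility. If $\epsilon(\rho)\le z$ for some $z\in[\tau,1]$, then*

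$$\epsilon(0)\ge\frac{\rho}{4800\,kz\log(3K/z)}.\tag{10}$$

*Conversely, for $\tau\le z\le\rho/(128\log k)$, a calibrated correction in this class has $\epsilon(\rho)\le18z$ and $\epsilon(0)\le12\rho/(kz)$.*

Take $\rho=1$ and $z\asymp\sqrt{\log k/k}$, the guarantee supplied by Proposition 1. Then $\epsilon(0)=\Omega(k^{-1/2}(\log k)^{-3/2})$, within a factor of order $\log^2k$ of the bound of Hu et al. At the other extreme, $\epsilon(0)=\mathcal O(1/k)$ forces $\epsilon(\rho)$ to stay bounded away from zero for every fixed $\rho>0$.

*Remark 1.* A principal could use a richer protocol, such as asking the agent to disclose its leak. The behavior of agents without a leak still defines a mechanism $(q,t)$, and an informed agent can imitate any of them. Our lower bounds then apply to the extra rent of an informed agent over an uninformed agent of the same type.

*Remark 2.* Every lower bound here involves a positive leak rate, and the hard $f$ in Theorem 5 depends on $k$ and $\rho$. We leave open the logarithmic gap in Theorem 6 and the exact rate when $\rho k<d\log^2(3/\rho)$.

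## 3 Illustration

Take Bernoulli evidence, $f(e)=e$ and $e_\pm=1/2\pm\rho/4$. An agent with $e_+$ marks each leaked 1 with probability $1/(1+\rho/2)$, and an agent with $e_-$ does the same for each leaked 0. With probability $(1-\rho/2)^k$ nothing is marked. Conditional on this event, both agents face exactly $k$ fair coin flips.

For small $\gamma>0$, an efficient mechanism serves type $(e_-+\gamma,e_-)$ and rejects type $(e_+-\gamma,e_+)$. Let each type make the other's report when nothing is marked. Expected payments cancel in the sum of their conditional gains, leaving $\rho/2-2\gamma$. Therefore $\epsilon(\rho)\ge(\rho/4)(1-\rho/2)^k$. One leaked observation in expectation already forces an error of $1/(8k)$, however large the fines.

## References

J. Acharya, Z. Sun, and H. Zhang. Robust testing and estimation under manipulation attacks. arXiv:2104.10740, 2021.

D. Bergemann, M. Bojko, P. Dütting, R. Paes Leme, H. Xu, and S. Zuo. Data-driven mechanism design: Jointly eliciting preferences and information. arXiv:2412.16132, 2024.

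S. Bikhchandani. Information acquisition and full surplus extraction. *Journal of Economic Theory*, 145(6), 2010.

J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56(6), 1988.

Y. Hu, S. Bates, and M. J. Wainwright. Calibrating mechanisms with delayed evidence. *NeurIPS Workshop on ML×OR*, 2026a.

Y. Hu, M. J. Wainwright, and S. Bates. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821, 2026b.

I. Ibragimov, A. Nemirovskii, and R. Khas'minskii. Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 31(3), 1987.

D. Maclaurin and R. P. Adams. Firefly Monte Carlo: Exact MCMC with subsets of data. arXiv:1403.5693, 2014.

Z. Neeman. The relevance of private information in mechanism design. *Journal of Economic Theory*, 117(1), 2004.

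I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

D. Rahman. But who will monitor the monitor? *American Economic Review*, 102(6), 2012.

M. Riordan and D. Sappington. Optimal contracts with public ex post information. *Journal of Economic Theory*, 45(1), 1988.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46(1), 2017.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Proofs

The upper bounds use two consequences of Assumption 1. If $0\le w\le1-a+a'$ with $a,a'\ge0$, then

$$U^-+w\Delta-V\le L\|\hat e-e\|-\kappa a+\overline\Delta a',\tag{11}$$

$$U^-+w\Delta-V\le w\overline\Delta-\kappa.\tag{12}$$

For (11), write the utility as $wU^*+(1-w)U^-$ when $w\le1$ and as $U^*+(w-1)\Delta$ otherwise, and use $\kappa\le\overline\Delta$. Inequality (12) is immediate from (1).

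### A.1 Proof of Proposition 1

A truthful report has $\mathbb Ew\ge1$ and so earns at least $V$. Every report has $w\le1+2\alpha\le2$. On the event $\|\tilde e-e\|\le s$, a passing report satisfies $\|\hat e-e\|\le2s$, so by (11) it earns at most $V+2Ls+2\alpha\overline\Delta$. A failing report earns less than $V$. The complementary event has probability at most $\alpha$, and on it every report earns at most $V+2\overline\Delta$ by (12). Taking expectations proves the claim. ∎

### A.2 Proof of Theorem 2

For vectors $y_1,\dots,y_k$ with mean $\bar y$ and any vector $\delta$,

$$\frac1{k(k-1)}\sum_{l\ne l'}\langle y_l-\delta,y_{l'}-\delta\rangle=\|\bar y-\delta\|_2^2-\frac1{k(k-1)}\sum_l\|y_l-\bar y\|_2^2.\tag{13}$$

Put $Z_l=\Phi(X_l)-\mu(e)$, $\delta=\mu(\hat e)-\mu(e)$ and $A=k/(\lambda R^2)\ge64$. By (13),

$$\|\bar Z-\delta\|_2^2-R^2/(k-1)\le D(\hat e)\le\|\bar Z-\delta\|_2^2.$$

Hence $\phi\le1$. Since $\lambda R^2/(k-1)\le1/32$, we also have $w\le2$. At the truth, $\mathbb Ew\ge1-\lambda\mathbb ED(e)=1$, so the expected utility is at least $V$.

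Hoeffding's inequality in Hilbert space [Pinelis, 1994, Theorem 3.5] states that independent centered vectors of norm at most $2R$ satisfy $\mathbb P[\|\bar Z\|_2\ge s]\le2\exp(-ks^2/(8R^2))$. Let $G=\{\lambda\|\bar Z\|_2^2\le1/16\}$ and $C=(2\lambda\|\bar Z\|_2^2-1/2)_+$. Then

$$\mathbb P[G^c]\le2\exp(-A/128),\qquad\mathbb EC\le(32/A)\exp(-A/32)\le\exp(-A/128).$$

Fix the leak $Y$ and a report. We consider two cases.

**Case 1: $\lambda\|\delta\|_2^2\le1/4$.** Here $(\lambda D-1)_+\le C$, so $w\le1-\lambda D+C$. Given $Y$, the $Z_l$ are independent with means $\xi_l=Z_lI\{l\in S\}$. Applying (13) to the $\xi_l$ gives

$$\mathbb E[D\mid Y]\ge\tfrac12\|\delta\|_2^2-\zeta,\qquad\zeta:=\|\bar\xi\|_2^2+\frac1{k(k-1)}\sum_l\|\xi_l\|_2^2.$$

Now apply (11) to $\mathbb E[w\mid Y]$, and use $L\|\delta\|_2-\kappa\lambda\|\delta\|_2^2/2\le L^2/(2\kappa\lambda)$:

$$\mathbb E[\hat U\mid Y]-V\le Lb+\frac{L^2}{2\kappa\lambda}+\overline\Delta\big(\lambda\zeta+\mathbb E[C\mid Y]\big).$$

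**Case 2: $\lambda\|\delta\|_2^2>1/4$.** On $G$ we have $\|\bar Z\|_2\le\|\delta\|_2/2$, and therefore

$$\lambda D\ge\lambda\|\delta\|_2^2/4-1/32\ge\lambda\|\delta\|_2^2/8.$$

Thus on $G$ either $w=0$ and $\hat U<V$, or (11) applies with $a=\lambda\|\delta\|_2^2/8$ and $a'=0$. Using (12) off $G$,

$$\mathbb E[\hat U\mid Y]-V\le Lb+\frac{2L^2}{\kappa\lambda}+2\overline\Delta\,\mathbb P[G^c\mid Y].$$

Neither bound depends on the report. The $\xi_l$ are independent and centered, with $\mathbb E\|\xi_l\|_2^2\le\rho R^2$, so $\mathbb E\zeta\le3\rho R^2/k$. Taking the expectation of the larger bound proves (6).

For (7), put $y=\sqrt{\rho k}/R\ge\log(3/\rho)\ge1$. The stated $\lambda$ gives $A=256y$, and $\exp(-2y)\le\rho/y=R\tau$. Substituting into (6) completes the proof. ∎

### A.3 Proof of Theorem 3

We first show that local types can coarsen their leaks so that they hold identical beliefs.

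**Lemma 7.** *From its leak and private randomness, a local type $e$ can generate $W\sim Q_e^{\otimes k}$ such that the conditional law of $X$ given $W$ does not depend on $e$.*

Let $T(\hat\theta,W)$ be the expectation of $t(\hat\theta,X)$ under this common conditional law. A local type that chooses among finitely many reports as a function of $W$ earns $\mathbb E[vq(\hat\theta)-T(\hat\theta,W)]$. For $\gamma\in(0,1/4]$ and $e\in\mathcal A$, set $\theta_e^\pm=(f(e)\pm\gamma,e)$.

**Efficient mechanisms.** Here $q(\theta_e^+)=1$ and $q(\theta_e^-)=0$. Define

$$\hat f(W)=\min_{e'\in\mathcal A}T(\theta_{e'}^+,W)-\min_{e'\in\mathcal A}T(\theta_{e'}^-,W).$$

Given $W$, type $\theta_e^+$ gains at least $\hat f-f(e)-\gamma$ by switching to the cheapest of the unserved reports. Type $\theta_e^-$ gains at least $f(e)-\gamma-\hat f$ by switching to the cheapest of the served reports. Let each switch only when this amount is positive. Then

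$$\mathbb E_e(\hat f-f(e)-\gamma)_+\le\epsilon(\rho),\qquad\mathbb E_e(f(e)-\gamma-\hat f)_+\le\epsilon(\rho).\tag{14}$$

Adding gives $\mathbb E_e|\hat f-f(e)|\le2\epsilon(\rho)+\gamma$ for all $e\in\mathcal A$. Let $\gamma\downarrow0$.

**General mechanisms.** The constant estimator $1/2$ has risk at most $1/4$, so we may assume $\omega<1/16$. Take $\gamma\in(4\omega,1/4]$. By (4), $q(\theta_e^+)\ge3/4$ and $q(\theta_e^-)\le1/4$.

Let $H(v)=\max_{\hat\theta}\{vq(\hat\theta)-T(\hat\theta,W)\}$, with the maximum over the reports $\theta_{e'}^\pm$. Let $\hat f(W)$ be the smallest minimizer of $H(v)-v/2$ on $[0,1]$. For any of these types $\theta=(v,e)$,

$$H(v)\ge H(\hat f)+\tfrac12(v-\hat f)\ge\hat fq(\theta)-T(\theta,W)+\tfrac12(v-\hat f).$$

The conditional gain from the maximizing report is therefore at least $(q(\theta)-1/2)(\hat f-v)$. It is also nonnegative. Hence (14) holds with $4\epsilon(\rho)$ on the right, and $\mathcal R(\mathcal A)\le8\epsilon(\rho)+\gamma$. Let $\gamma\downarrow4\omega$. ∎

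### A.4 Proof of Theorem 4

**Upper bound.** Charge $\bar X$ for service and nothing otherwise. Given $Y$, the expected price is $e+\xi$, where $\xi=k^{-1}\sum_{l\in S}(X_l-e)$ is centered. The largest gain is

$$\mathbb E(v-e-\xi)_+-(v-e)_+\le\tfrac12\mathbb E|\xi|.$$

In (a), $\xi/(\tau\sqrt{e(1-e)})$ has unit variance and independent summands of size $\mathcal O(1/\sqrt{\rho k})$. By the Lindeberg theorem and uniform integrability, its mean absolute value tends to $\sqrt{2/\pi}$ along every sequence of types. In (b),

$$\mathbb E|\xi|=\sqrt{2/\pi}\;\mathbb E\sqrt{|S|}\,/k\le\tau\sqrt{2/\pi},$$

and clipping changes expected utilities by $\mathcal O(\exp(-k/32))=o(\tau)$.

**Lower bound for (a).** We follow the Hájek–Le Cam argument [van der Vaart, 1998, Chapter 8]. Fix $c\in(0,1)$ and a finite set $\mathcal H\subset\mathbb R$. Take $\eta=c\rho$, $P_\circ=P_{1/2}$ and $\mathcal A=\{1/2+h\tau:h\in\mathcal H\}$. Index these types by $h$. Since $u_h=\pm2h\tau$,

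$$\sup|u_h|=o(\rho),\qquad\mathbb E_{P_\circ}[u_hu_{h'}]=\big(hh'/\sigma^2+o(1)\big)\tau^2.\tag{15}$$

The rest of the argument uses only (15). The types are eventually local. The likelihood ratio of $Q_h^{\otimes k}$ to $Q_\circ^{\otimes k}$ is

$$\Lambda_h=\prod_l(1+y_{lh}),\qquad y_{lh}=I\{W_l\ne*\}\,u_h(W_l)/\eta.$$

Under $Q_\circ^{\otimes k}$, the $y_{lh}$ are i.i.d. in $l$, centered and uniformly $o(1)$, with $k\mathbb E[y_{lh}y_{lh'}]\to hh'/(c\sigma^2)$. The Lindeberg theorem and a second-order expansion of the logarithm give, jointly in $h$,

$$\log\Lambda_h\Rightarrow\frac{hZ}{\sqrt c\,\sigma}-\frac{h^2}{2c\sigma^2},\qquad Z\sim N(0,1).$$

These are the log-likelihood ratios of one observation from $N(h,c\sigma^2)$. Bounding maximum risk below by average risk,

$$\frac{\mathcal R(\mathcal A)}\tau\ge\mathbb E_{Q_\circ^{\otimes k}}\Big[\min_a\frac1{|\mathcal H|}\sum_h|a-h|\Lambda_h\Big].$$

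The minimum is attained in $\mathcal H$, so it is a continuous nonnegative function of $(\Lambda_h)$. The lower limit of the right side is thus at least the Gaussian Bayes risk for the uniform prior on $\mathcal H$.

Let $\mathcal H$ run through increasingly fine grids of increasingly long intervals. The posterior, centered at the observation, tends to $N(0,c\sigma^2)$, and the Bayes risk tends to $\sigma\sqrt{2c/\pi}$. Apply Theorem 3 and let $c\uparrow1$.

**Lower bound for (b).** Replace each Gaussian law, including $P_\circ$, by its conditional law on $|x-1/2|\le2\sqrt{\log k}$. Uniformly on this interval,

$$u_h(x)=h\tau(x-1/2)+\mathcal O(\tau^2\log k).$$

Since $\rho k/\log k\to\infty$, (15) holds. The preceding argument therefore applies to the truncated model on $\mathcal A$. For these types, truncation changes the law of $X$ by $\mathcal O(1/k)$ in total variation. Realized gains are at most $1+2K$ in absolute value, so expected gains change by $\mathcal O(1/k)=o(\tau)$. ∎

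### A.5 Proof of Theorem 5

We build a hard functional from a packing, an idea that goes back to Ibragimov et al. [1987].

**Lemma 8.** *Suppose $e_1,\dots,e_N$ have pairwise distances at least $2\delta$, where $\delta\le1/4$. Suppose also that $|u_{e_j}|\le a\le\rho/2$ and $2ka^2/\rho\le\log(N/4)$. Then $\epsilon^*(\rho)\ge\delta/16$.*

By the Gilbert–Varshamov bound, $\{\pm1\}^n$ contains $N\ge\exp(n/8)$ vectors at pairwise Hamming distance at least $n/4$. For $n\ge24$ this gives $\log(N/4)\ge n/16$.

**Part (a).** If $d\ge48$, let $n=\lfloor d/2\rfloor$ and let $P_\circ$ be uniform on $2n$ letters. For each vector $s$ in the packing, give the $j$th pair of letters masses $(1\pm as_j)/(2n)$, where

$$a=\min\big\{\rho/2,\ \sqrt{\rho n/(32k)}\big\}.$$

Each differing sign contributes $2a/n$ to the distance, so Lemma 8 applies with $\delta=a/4$.

If $d<48$, let $P_\circ$ be uniform on two letters. Use the eight laws with masses $(1\pm ja/8)/2$ for $j=1,\dots,8$, where $a=\min\{\rho,\tau\}/2$. Then $2ka^2/\rho\le1/2<\log2$, so Lemma 8 applies with $\delta=a/16$.

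For the upper bound, let $\Phi(x)$ be $\sqrt d$ times the $x$th basis vector. Assumption 2 holds with $R=\sqrt d$ and $b=0$, and (7) applies. In this regime $\sqrt{\rho d/k}\le\rho$, so the bounds match.

**Part (b).** Divide $[0,1]$ into $n=\lceil(k/\rho)^{1/(2\beta+1)}\rceil$ equal cells, and let $P_\circ$ be uniform. Let $\psi$ interpolate linearly between the values $0,1,0,-1,0$ at the points $0,\frac14,\frac12,\frac34,1$. On cell $j$ set

$$e_s(x)=1+as_j\psi(nx-j+1),\qquad a=n^{-\beta}/6.$$

These densities lie in $\mathcal E$, because $|e_s(x)-e_s(y)|\le\min\{2a,4an|x-y|\}\le|x-y|^\beta$. Their pairwise distances are at least $a/4$. Also $2ka^2/\rho\le n/18$, and $\rho\ge k^{-\beta/(\beta+1)}$ implies $a\le\rho/2$. Lemma 8 applies with $\delta=a/8$.

For the upper bound, let $\Phi$ be $\sqrt n$ times the vector of cell indicators. Each density is within $n^{-\beta}$ of its cellwise average, so Assumption 2 holds with $R=\sqrt n$ and $b=2n^{-\beta}$. Since $g<\beta/(\beta+1)$, the ratio $\rho k/n$ grows at least as a positive power of $k$. Thus (7) applies for large $k$ and gives $\mathcal O(n^{-\beta})$. ∎

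### A.6 Proof of Theorem 6

Take $P_\circ=P_{1/2}$ and $\eta=\rho/2$. Probabilities and expectations here are under $Q_\circ^{\otimes k}$.

**Lemma 9.** *Let $0<h\le\rho/8$ and $x=8kh^2/\rho$. Let $\Lambda$ be the average of the two likelihood ratios $dQ_{1/2\pm h}^{\otimes k}/dQ_\circ^{\otimes k}$. If $1\le\ell\le\rho k$ and $x\ell\le1/72$, then*

$$\mathbb E(\Lambda-1)^2\le x^2,\qquad\mathbb P\big[|\Lambda-1|>72x\ell\big]\le4\exp(-2\ell).$$

Set $\ell=\log(3K/z)$ and $h=\rho/(2400k\ell z)$, so that $x\ell z=h/300$. The hypotheses of Lemma 9 follow from $z\ge\tau\ge1/k$ and $\rho k\ge\log(3Kk)$.

For small $\gamma>0$, let $\theta^+=(1/4+\gamma,1/2)$ and $B=T(\theta^+,W)-1/4$, with $T$ as in Section A.3. Then $|B|\le2K$. We use three constraints.

1. Participation of $\theta^+$ gives $\mathbb EB\le\gamma$.
2. A type $(v,1/2)$ with $v<1/4$ earns zero when truthful and can report $\theta^+$ whenever $B<0$. Letting $v\uparrow1/4$ gives $\mathbb E(-B)_+\le z$. Hence $\mathbb E|B|\le2z+\gamma$.
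3. Without any leak, the types $(v,1/2\pm h)$ with $v<1/4+h$ can report $\theta^+$. Averaging their constraints and letting $v\uparrow1/4+h$ gives $\mathbb E[B\Lambda]\ge h-\epsilon(0)$.

Split on the event in Lemma 9, and apply Cauchy–Schwarz on the exceptional part:

$$h-\epsilon(0)-\gamma\le\mathbb E[B(\Lambda-1)]\le72x\ell(2z+\gamma)+4Kx\exp(-\ell).$$

The last term is at most $2xz$. Letting $\gamma\downarrow0$ gives $h-\epsilon(0)\le146x\ell z\le h/2$, which is (10).

For the converse, apply Theorem 2 with $\Phi(X_l)=X_l$, $R=1$, $b=0$ and $\lambda=kz/\rho$, leaving unserved reports uncorrected. The payment $2-w(2-f(\hat e))$ lies in $[-2,2]$. The restriction on $z$ gives $\lambda\le k/64$ and $\exp(-k/(128\lambda))\le1/k\le1/\lambda$. Thus (6) yields $\epsilon(0)\le12/\lambda$ and $\epsilon(\rho)\le12/\lambda+6z\le18z$. ∎

### A.7 Proof of Lemma 7

The agent independently marks each leaked observation $x$ with probability

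$$\frac{\eta+u_e(x)}{\rho\,(1+u_e(x))}.$$

This expression increases in $u_e(x)$. It equals 0 at $-\eta$ and $1/(1+\rho-\eta)$ at $\rho-\eta$, so it is a probability. Set $W_l=X_l$ if observation $l$ is marked, and $W_l=*$ otherwise.

The pairs $(X_l,W_l)$ are independent. The measure of $\{X_l\in dx,\text{ marked}\}$ is $(\eta+u_e(x))P_\circ(dx)$. Subtracting this from $P_e(dx)$ leaves $(1-\eta)P_\circ(dx)$ for the unmarked event. Hence $W_l\sim Q_e$. Given $W$, the marked observations are known and the rest are i.i.d. $P_\circ$, whatever $e$ is. ∎

### A.8 Proof of Lemma 8

Take $\eta=\rho/2$, so all $N$ types are local. Under $Q_\circ^{\otimes k}$ their likelihood ratios satisfy

$$\mathbb E\Lambda_j^2\le(1+a^2/\eta)^k\le\exp(2ka^2/\rho)\le N/4.$$

For independent uniform signs $s_j$, the variable $M=N^{-1}\sum_js_j\Lambda_j$ therefore has second moment at most $1/4$. Fix signs for which $\mathbb E|M|\le1/2$.

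The assignment $f(e_j)=1/2+s_j\delta$ is 1-Lipschitz. Extend it by $f(e)=\min_j\{f(e_j)+\|e-e_j\|\}$ and clip to $[1/4,3/4]$. Clipping an estimator so that $y=\hat f-1/2$ lies in $[-\delta,\delta]$ cannot increase its loss on these types. The loss at $e_j$ is then $\delta-s_jy$, and the average risk is $\delta-\mathbb E[yM]\ge\delta/2$. Theorem 3 gives $\epsilon(\rho)+\omega\ge\delta/16$ for every mechanism. ∎

### A.9 Proof of Lemma 9

Put $a=4h/\rho\le1/2$ and $m=\rho k$, so that $x=k\eta a^2=ma^2/2$. Let $s_l$ equal $1,-1,0$ when $W_l$ equals $1,0,*$, respectively. The two likelihood ratios are $\prod_l(1\pm as_l)$. Therefore

$$\mathbb E(\Lambda-1)^2=\tfrac12\big[(1+\eta a^2)^k+(1-\eta a^2)^k\big]-1\le\cosh x-1\le x^2.$$

With $N=\sum_l|s_l|$ and $\Sigma=\sum_ls_l$,

$$\Lambda=(1-a^2)^{N/2}\cosh(\Sigma\operatorname{artanh}a).$$

We have $\mathbb EN=\operatorname{Var}\Sigma=m/2$ and $\ell\le m$. Bernstein's inequality gives $\mathbb P[|\Sigma|>3\sqrt{m\ell}]\le2\exp(-3\ell)$. Markov's inequality applied to $\exp(N)$ gives $\mathbb P[N>5m]\le\exp(-4m)$. These probabilities sum to at most $4\exp(-2\ell)$.

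Outside both events, $\Lambda\ge1-Na^2\ge1-10x$. Since $\operatorname{artanh}a\le2a$, we also have

$$\Lambda\le\cosh\big(6a\sqrt{m\ell}\big)\le1+72x\ell.$$

Together these bounds give $|\Lambda-1|\le72x\ell$. ∎
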